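# Convergence of the Downwind-Ordered CPR Preconditioner for Fully Implicit Two-Phase Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** The constrained pressure residual (CPR) preconditioner combines a pressure solver with block ILU(0). We analyze it for fully implicit, incompressible two-phase flow without gravity or capillarity, with the cells numbered downwind. On sufficiently fine Cartesian grids we prove that, apart from a bounded number of outlying eigenvalues, CPR converges at essentially the rate of its pressure solver. The bounds are independent of the mesh size, the time step, and the permeability jumps between a fixed set of blocks. They require a saturation that is bounded in $W^{1,\gamma}$, $\gamma>d$, and has bounded mean variation along streamlines, a nondegenerate fractional flow, and a pressure solver that contracts residuals in $\ell^1$. The outliers cause a delay that is logarithmic in the stability constant of the Jacobian. For bounded contrast and bounded time steps we give versions that need only one energy-convergent multigrid cycle. One of them admits shocks if the CFL number times the largest saturation jump is small. An example shows that, without assumptions on the medium and the state, CPR can stagnate on a stable Jacobian.

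## 1. Introduction

We study the linear systems that Newton's method produces in fully implicit reservoir simulation. They couple an elliptic equation for the pressure to a transport equation for the saturation, and they are in general neither symmetric nor definite. The fully implicit scheme is chosen because it permits large time steps. Its linear solver must therefore tolerate large CFL numbers as well as fine grids and discontinuous permeabilities.

The standard solver combines two components. The pressure equation is treated by algebraic multigrid (AMG), and the whole system by an incomplete LU factorization (ILU). This is the CPR method of Wallis [12, 13], which was preceded by the combinative method of Behie and Vinsome [1]. Hu, Wu, Wu, Xu, Zhang, Zhang, and Zikatanov [5] identify the coupled systems as the main difficulty in reservoir simulation, and analyze the AMG–ILU combination in the symmetric positive definite case. They prove that it is positive definite and, under suitable conditions, no worse than its components.

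For the coupled system, the usual explanation is that the pressure solve leaves a transport problem, for which ILU suffices [10]. The choice of pressure equation is studied in [7, 11]. Bui, Elman, and Moulton [3] observe mesh-independent iteration counts in their most advective test, and growing counts when capillary diffusion dominates. The closest work to ours is that of Kwok [6]. He showed that, with an upstream-to-downstream ordering, block ILU(0) is exact on saturation errors, and he examined the spectrum of the preconditioned matrix. We know of no earlier proof that CPR converges at a rate independent of the mesh size or the time step.

We give such a proof for incompressible two-phase flow without gravity or capillarity, using Kwok's ordering. The starting point is an exact factorization of the CPR iteration. Its middle factor is a combined preconditioner for the pressure equation, of the kind studied in [5], and its outer factors contain the coupling. On Cartesian grids we obtain three results. In each of them, $\rho<1$ is any number larger than the contraction factor of the pressure solver.

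- **Any time step and any jumps between blocks** (Theorem 4.1). Suppose that the saturation is bounded in $W^{1,\gamma}$, $\gamma>d$, and has bounded mean variation along streamlines. Suppose also that the fractional flow is nondegenerate and that the pressure solver contracts in $\ell^1$. On fine grids, all but boundedly many eigenvalues then lie within $\rho$ of $1$. The minimal residual decays like $\rho^k$ after a delay of $O(1+\log(1+\Gamma))$ steps, where $\Gamma$ is the stability constant of the Jacobian.
- **One multigrid cycle** (Theorem 4.2). For bounded contrast and a state that nearly conserves total volume, contraction in the energy norm suffices in two cases. In the first, the CFL number times the largest saturation jump is small, and shocks are allowed. In the second, the grid is fine, the state is Lipschitz and nondegenerate, the time step is bounded, and the pore volumes and boundary conditions satisfy mild conditions.
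- **No stability assumption** (Corollary 4.3). In that second case, for a fixed state, the iteration count averaged over the time step is bounded independently of the mesh.

Section 2 defines the method and proves the factorization and an abstract convergence theorem. Section 3 estimates the components, and Section 4 proves the main results. Section 5 gives an example of stagnation, and Section 6 lists what remains open.

## 2. Definition of the CPR preconditioner

Consider a connected grid of $n$ cells. An *interior* face joins two cells. An *exterior* face joins a cell to a well or boundary node, where pressure and saturation are prescribed. There is at least one exterior face, and each face has a transmissibility $T_{ji}>0$.

The mobilities $\lambda_w,\lambda_o\in C^2[0,1]$ are nonnegative functions of the water saturation, with $\lambda_w'\ge0\ge\lambda_o'$ and $\lambda=\lambda_w+\lambda_o>0$. Put
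$$f=\lambda_w/\lambda,\qquad \omega=\lambda_o\lambda_w'-\lambda_w\lambda_o'=\lambda^2f'.$$

Fix a state $(p,s)$, such as a Newton iterate. A subscript $i$ on a function denotes its value at $s_i$. Order the nodes by decreasing pressure, breaking ties arbitrarily, and write $j\to i$ for a face in which $j$ precedes $i$. Let $v_{ji}=T_{ji}(p_j-p_i)\ge0$ and $v_i=\sum_{i\to k}v_{ik}$. The fully implicit upstream scheme is
$$\pm m_i(s_i-s_i^{\rm old})+\lambda_{\alpha,i}v_i-\sum_{j\to i}\lambda_{\alpha,j}v_{ji}=0,\qquad\alpha=w,o.\tag{2.1}$$
The plus sign belongs to water, and $m_i>0$ is the pore volume divided by the time step.

We linearize (2.1) with the upstream directions fixed. In each cell we replace the phase residuals by $r_p=r_w+r_o$ and $r_s=\lambda_{o,i}r_w-\lambda_{w,i}r_o$. This change and its inverse are uniformly bounded, and $r_p$ is the residual of the usual true-IMPES pressure equation. Let $q$ and $z$ be the pressure and saturation increments, which vanish at exterior nodes. The Jacobian is
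$$J=\begin{pmatrix}L&G\\F&H\end{pmatrix},$$
where $L$ is symmetric and, with products of vectors taken entrywise,
$$\begin{aligned}
(Lq,q)&=\sum_{j\to i}c_{ji}(q_j-q_i)^2,& c_{ji}&=\lambda_jT_{ji},\\
(Fq)_i&=\sum_{j\to i}\varphi_{ji}(q_i-q_j),&\varphi_{ji}&=\lambda_i(f_j-f_i)c_{ji},\\
Gz&=N(\lambda'z),&(Nz)_i&=v_iz_i-\sum_{j\to i}v_{ji}z_j,\\
(Hz)_i&=(\lambda_im_i+\omega_iv_i)z_i-\sum_{j\to i}\psi_{ji}z_j,\quad&\psi_{ji}&=v_{ji}(\lambda_{o,i}\lambda_{w,j}'-\lambda_{w,i}\lambda_{o,j}').
\end{aligned}$$
Thus $L$ is a positive definite M-matrix, and $H$ is lower triangular with positive diagonal. The derivative of $\psi_{ji}$ with respect to $s_i$ vanishes at $s_i=s_j$, so
$$\psi_{ji}\ge0,\qquad|\psi_{ji}-\omega_jv_{ji}|\le Cv_{ji}|s_i-s_j|^2.\tag{2.2}$$

Let $J_{ij}$ be the $2\times2$ cell blocks of $J$, and let $J_-$ and $J_+$ be its strictly lower and upper block triangles. Define
$$M=(D+J_-)D^{-1}(D+J_+),\qquad D_i=J_{ii}-\sum_{j<i}J_{ij}D_j^{-1}J_{ji}.$$
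We say that $M$ *exists* if all pivots $D_i$ are nonsingular. When no three cells are mutually adjacent, as on all grids used below, $M$ is the block ILU(0) factorization. It commutes with the cellwise change of equations made above. Let $B$ be a linear pressure solver, such as one or several AMG cycles.

> **Algorithm 2.1 (CPR).** Given $r=(r_p,r_s)$, compute
>
> (1) $x=(Br_p,0)$;  (2) $Pr=x+M^{-1}(r-Jx)$.

The residual propagation matrix is $E=I-JP$.

### 2.1. Reduction to a combined preconditioner

For $j\to k$, the only nonzero entry of $J_{jk}$ is $-c_{jk}$, in position $(1,1)$. The matrix $M-J$ has zero diagonal blocks, and
$$(M-J)_{ik}=\sum_{j\to i,\ j\to k}J_{ij}D_j^{-1}J_{jk},\qquad i\ne k.\tag{2.3}$$
Hence $M$ and $J$ have the same saturation columns, as observed in [6], and we may write
$$M=\begin{pmatrix}M_p&G\\\widetilde F&H\end{pmatrix}.$$
Let $W=GH^{-1}$, and let $S=L-WF$ be the Schur complement of $J$. When $M_p$ is nonsingular, put
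$$K=WFL^{-1},\qquad X=W\widetilde FM_p^{-1},\qquad E_p=(I-LB)(I-LM_p^{-1}).$$
The matrix $E_p$ describes the unsymmetrized combination of $B$ and $M_p^{-1}$ for the scalar pressure equation.

**Theorem 2.1.** *Assume that $M$ exists and that $M_p$ is nonsingular. Then $I-X$ is nonsingular and $E=UV$, where*
$$U=\begin{pmatrix}I-LM_p^{-1}\\(\widetilde F-F)M_p^{-1}\end{pmatrix}(I-X)^{-1},\qquad V=\big(I-(I-K)LB,\ \ -W\big).$$
*Moreover, $\widehat E=VU$ satisfies*
$$I-\widehat E=(I-K)(I-E_p)(I-X)^{-1}.\tag{2.4}$$

*Proof.* The Schur complement $\widehat M=M_p-W\widetilde F=(I-X)M_p$ is nonsingular because $M$ and $H$ are. The pressure part of $M^{-1}r$ is $\widehat M^{-1}(r_p-Wr_s)$. Therefore
$$I-JM^{-1}=(M-J)M^{-1}=U\,(I,-W).$$
For $x=(Br_p,0)$ we have $(I,-W)(r-Jx)=(I-SB)r_p-Wr_s$. This equals $Vr$, since $S=(I-K)L$. Hence $E=UV$. Next,
$$(I-VU)\widehat M=\widehat M-(I-SB)(M_p-L)+W(\widetilde F-F)=S\,[I+B(M_p-L)].$$
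The identity $L[I+B(M_p-L)]=(I-E_p)M_p$ now gives (2.4). ∎

### 2.2. Effectiveness of $P$

Fix a norm for pressure residuals and a norm for full residuals. The *stability constant* of $J$ is
$$\Gamma=\|LS^{-1}\|=\|(I-K)^{-1}\|.$$
It is the best constant in the estimate $\|Lq\|\le\Gamma\|r_p\|$ for solutions of $J(q,z)=(r_p,0)$. It does not involve the preconditioner.

**Definition.** CPR has *rate $\rho$ with constant $C$* if $M$ exists and the following two statements hold.

1. At most $C$ eigenvalues of $JP$, counted with multiplicity, are at distance greater than $\rho$ from $1$.
2. If $J$ is nonsingular, then for every $k$ there is a real polynomial $\pi_k$ of degree at most $k$, with $\pi_k(1)=1$, such that
$$\|\pi_k(E)\|\le C(1+\Gamma)^C\rho^k.\tag{2.5}$$

**Theorem 2.2.** *Let $0\le\delta<\rho<1$ and $t=(\rho-\delta)/12$. In addition to the hypotheses of Theorem 2.1, assume that*

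1. *$\|E_p\|\le\delta+t$;*
2. *$\|U\|,\|V\|,\|X\|\le C_0$;*
3. *each of $K$ and $X'=(I-X)^{-1}X$ is within distance $t$ of a real matrix of rank at most $\ell$.*

*Then CPR has rate $\rho$ with a constant that depends only on $\delta,\rho,C_0,\ell$. If $\ell=0$, then $J$ is nonsingular and $\|E^k\|\le C\rho^k$.*

*Proof.* Let $K_0$ and $X_0$ be the remainders, of norm at most $t$, in assumption 3. Define $\widehat E_0$ by
$$I-\widehat E_0=(I-K_0)(I-E_p)(I+X_0).$$
Then $\|\widehat E_0\|\le\delta+6t<\rho$. By (2.4), $\widehat E_1=\widehat E-\widehat E_0$ has rank at most $2\ell$, and its norm is at most $C_0^2+1$. The matrices $E$ and $\widehat E$ have the same nonzero eigenvalues, and $E\pi(E)=U\pi(\widehat E)V$ for every polynomial $\pi$. It therefore suffices to treat $\widehat E$. If $\ell=0$, then $\widehat E=\widehat E_0$ and $\|K\|<1$, which settles this case.

For any matrix $Z$ of rank at most $j$,
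$$|\det(I-Z)|\le(1+\|Z\|)^j,\qquad\|\operatorname{adj}(I-Z)\|\le2(2+\|Z\|)^{j+1}.\tag{2.6}$$
The first bound holds because eigenvalues are bounded by the norm. The second follows from the first and the identity $y^T\operatorname{adj}(I-Z)x=\det(I-Z+xy^T)-\det(I-Z)$.

Choose $\rho_1$ with $\delta+6t<\rho_1<\rho$. For $|\zeta|\le1/\rho_1$ put
$$Z(\zeta)=\zeta(I-\zeta\widehat E_0)^{-1}\widehat E_1,\qquad g(\zeta)=\det(I-Z(\zeta))=\sum_jg_j\zeta^j.$$
Since $I-\zeta\widehat E=(I-\zeta\widehat E_0)(I-Z(\zeta))$, the zeros of $g$ are the reciprocals of the eigenvalues of $\widehat E$ of modulus at least $\rho_1$. We have $g(0)=1$ and $|g|\le C$. Jensen's formula bounds the number of zeros in $|\zeta|\le1/\rho$, which proves statement 1.

By (2.6), the function
$$g(\zeta)(I-\zeta\widehat E)^{-1}=\operatorname{adj}(I-Z(\zeta))(I-\zeta\widehat E_0)^{-1}$$
is analytic and bounded by $C$ for $|\zeta|\le1/\rho_1$. Its $k$th Taylor coefficient is $\phi_k(\widehat E)$, where $\phi_k(x)=\sum_{j\le k}g_jx^{k-j}$. Cauchy's estimates give
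$$\|\phi_k(\widehat E)\|\le C_1\rho^k,\qquad|\phi_k(1)-g(1)|\le C_1\rho^k.$$
If $J$ is nonsingular, (2.4) gives $\|(I-\widehat E)^{-1}\|\le C\Gamma$, and so
$$|g(1)|^{-1}=\big|\det\big(I+(I-\widehat E)^{-1}\widehat E_1\big)\big|\le(1+C\Gamma)^{2\ell}.$$
Take $\pi=\phi_k/\phi_k(1)$ if $C_1\rho^k\le|g(1)|/2$, and take $\pi=1$ otherwise. In both cases $\|\pi(\widehat E)\|\le2C_1\rho^k/|g(1)|$. ∎

*Remark 2.1.* Multiplying the resolvent by a determinant to remove its poles is a technique of Nevanlinna [9].

*Remark 2.2.* By (2.5), a Krylov method that minimizes the chosen norm reaches a relative tolerance $\mathrm{tol}$ in $O(1+\log(1+\Gamma)+\log(1/\mathrm{tol}))$ steps. Euclidean GMRES obeys the same bound multiplied by the norm equivalence constant. For the $\ell^1$ norm this constant is $\sqrt{2n}$, which adds $O(\log n)$ steps and leaves the rate unchanged.

## 3. The components: ILU, transport, and pressure

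In this section and the next, the cells form a Cartesian grid of spacing $h$ on $(0,1)^d$, $d=2,3$. The grid is divided into $b^d$ congruent cubic *blocks*, each at least two cells wide. Let $\kappa_i>0$ be constant on each block and otherwise arbitrary. We assume that
$$\chi^{-1}\min(\kappa_i,\kappa_j)\le T_{ji}\le\chi\min(\kappa_i,\kappa_j)$$
on interior faces, and that the exterior faces of cell $i$ have total transmissibility at most $\chi\kappa_i$. This covers harmonic averaging of a permeability that varies by a bounded factor in each block and jumps arbitrarily between blocks. Any cell may contain a well. Note that $c\kappa_i\le L_{ii}\le C\kappa_i$.

The constants $C,c>0$ depend only on the mobilities, on $d,b,\chi$, and on the parameters fixed in each statement. We write
$$\|r\|_*=(L^{-1}r,r)^{1/2},\qquad\epsilon=\max|s_i-s_j|,$$
where the maximum is over all faces $j\to i$ that enter a cell.

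### 3.1. Incomplete factorization

In this subsection, sums run over interior faces. Write $L=\operatorname{diag}(L_{ii})-Y-Y^T$ with $Y$ strictly lower triangular. The IC(0) factorization of $L$ is
$$M_0=(A-Y)A^{-1}(A-Y^T),\qquad A=\operatorname{diag}(a_i),\qquad a_i=L_{ii}-\sum_{j\to i}c_{ji}^2/a_j.$$
Because $L$ is a nonsingular M-matrix, $a_i>0$, and $M_0^{-1}$ and $M_0-L$ are entrywise nonnegative [8]. Define $\xi$ by
$$a_i\xi_i=L_{ii}+\sum_{j\to i}c_{ji}\xi_j.\tag{3.1}$$

**Lemma 3.1.** *We have $\|I-LM_0^{-1}\|_1\le1$ and $\|I-LM_0^{-1}\|_*\le1$. Moreover, $1\le\xi_i\le C$ and $\|\operatorname{diag}(\kappa)M_0^{-1}\|_1\le C$.*

*Proof.* The matrix $I-LM_0^{-1}=(M_0-L)M_0^{-1}$ is nonnegative, and its column sums are at most $1$ because $L\mathbf 1\ge0$. This gives the first bound. The matrix is self-adjoint for $\|\cdot\|_*$, which gives the second.

Assign to each face of cell $i$ a *weight at $i$*. An incoming interior face has weight $\tilde c_{ji}=c_{ji}(a_j-c_{ji})/a_j$, and any other face $e$ has weight $c_e$. Then $a_i$ is the sum of the weights at $i$. By induction, all weights are nonnegative.

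Every cell lies on a square of four cells within its block, and the orientation of this square is acyclic. For a face $j\to i$ of the square, $a_j-c_{ji}$ is at least the weight at $j$ of the other face of the square at $j$. Induction along the orientation shows that all weights on the square are at least $c\kappa$. Since every cell has two faces on its square,
$$a_j\ge c\kappa_j,\qquad a_j-c_{ji}\ge c\kappa_j\quad\text{for every }j\to i.$$

Regard the substochastic matrix $A^{-1}Y^T$ as a killed Markov chain. At a cell with an incoming face of a square, the chain is killed with probability at least $c$. From any other cell it moves to such a cell with probability at least $c$. Its mean lifetime is therefore bounded, that is,
$$\|(I-A^{-1}Y^T)^{-1}\|_\infty\le C.$$

For an interior face $e=(j\to i)$, put $y_e=c_e\xi_j/\tilde c_e$. Equation (3.1) becomes
$$y_e=\frac{L_{jj}}{a_j-c_e}+\sum_{e'\text{ entering }j}\frac{\tilde c_{e'}}{a_j-c_e}\,y_{e'}.$$
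The first term is bounded, and the sum defines a killed Markov chain on faces. Choose a face $e'\ne e$ at $j$ on the square through $j$. If $e'$ leaves $j$, the chain is killed with probability at least $c$. Otherwise it moves to $e'$ with probability at least $c$, and we repeat the argument on the same square. By acyclicity, the first alternative occurs within four steps. Thus $y_e\le C$, and
$$1\le\xi_i=\Big(L_{ii}+\sum_{e\text{ entering }i}\tilde c_ey_e\Big)\Big/a_i\le C.$$
Finally, $M_0^{-1}(L_{ii})_i=(I-A^{-1}Y^T)^{-1}\xi$ is a bounded vector. The last claim follows because $M_0^{-1}$ is symmetric and nonnegative. ∎

The Jacobian is not an M-matrix, so [8] does not apply to it. We control its pivots by comparison with $\xi$. Put
$$\eta=\epsilon\max_jv_j/H_{jj}.$$

**Lemma 3.2.** *There is $\eta_0>0$ such that, for $\eta\le\eta_0$, the factorization $M$ exists and*
$$|(M_p-M_0)_{ik}|\le C\eta\kappa_k,\qquad|F_{ik}|+|\widetilde F_{ik}|\le C\epsilon\kappa_k.$$
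*These matrices have a bounded number of nonzero entries in each row and column.*

*Proof.* The second column of $D_j$ is $(v_j\lambda_j',H_{jj})^T$. Let $\beta_j=(D_j)_{21}$ and $\hat a_j=\det D_j/H_{jj}$. The first column of $J_{ij}D_j^{-1}J_{jk}$ is
$$\frac{c_{jk}}{\hat a_j}\begin{pmatrix}c_{ji}-v_{ji}\lambda_j'\beta_j/H_{jj}\\ \varphi_{ji}-\psi_{ji}\beta_j/H_{jj}\end{pmatrix}.\tag{3.2}$$
We prove by induction that
$$|\beta_i|\le C_1\epsilon\,a_i\xi_i,\qquad|\hat a_i-a_i|\le C_2\eta\,a_i\xi_i.\tag{3.3}$$
Let $\bar\xi$ be the bound for $\xi$ in Lemma 3.1, and let $\sigma_i=\sum_{j\to i}c_{ji}\xi_j\le\bar\xi L_{ii}$. Put $\theta=(1+1/(2\bar\xi))^{1/2}$.

Assume (3.3) for all $j<i$. Once $C_2$ is fixed, we can choose $\eta_0$ so that (3.3) implies $0<a_j/\hat a_j\le\theta$, and so that (2.2) implies $\psi_{ji}/H_{jj}\le1+C\eta\le\theta$. Use (3.2) with $k=i$, together with $|\varphi_{ji}|\le C\epsilon c_{ji}$ and $c_{ji}\le a_j$. The second row gives
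$$|\beta_i|\le C\epsilon L_{ii}+\theta^2C_1\epsilon\sigma_i.$$
Since $\theta^2\sigma_i\le\sigma_i+L_{ii}/2$ and $a_i\xi_i=L_{ii}+\sigma_i$, the choice $C_1=2C$ proves the first inequality in (3.3). The first row gives
$$\begin{aligned}
|\hat a_i-a_i|&\le\sum_{j\to i}\frac{c_{ji}^2|\hat a_j-a_j|}{a_j\hat a_j}+\sum_{j\to i}\frac{c_{ji}v_{ji}|\lambda_j'\beta_j|}{\hat a_jH_{jj}}+\frac{v_i|\lambda_i'\beta_i|}{H_{ii}}\\
&\le\theta C_2\eta\sigma_i+C'C_1\eta L_{ii},
\end{aligned}$$
where $C'$ does not depend on $C_2$. The choice $C_2=2C'C_1$ completes the induction. In particular, $\hat a_i>0$ and $M$ exists.

By (3.3), the two entries of (3.2) are $c_{ji}c_{jk}/a_j+O(\eta c_{jk})$ and $O(\epsilon c_{jk})$. The terms $c_{ji}c_{jk}/a_j$ sum to $(M_0-L)_{ik}$, and $c_{jk}\le C\kappa_k$. The lemma follows from (2.3) and the formula for $F$. ∎

### 3.2. The transport equation

A *random streamline* starts in a given cell and leaves each cell $j$ through the face $j\to i$ with probability $v_{ji}/v_j$. It stops at an exterior node or when $v_j=0$. Let $\tau$ be the maximum, over starting cells, of the expected sum of $|s_i-s_j|$ over the interior faces crossed. For example, $\tau\le1$ if the saturation is nonincreasing along the flow.

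Let $H_0z=\lambda mz+N(\omega z)$. If all $\omega_i$ are positive, put $w=\omega z$ and $\vartheta=\lambda'/\omega$. Then
$$(Gz)_i=\vartheta_i(Nw)_i+\sum_{j\to i}v_{ji}(\vartheta_i-\vartheta_j)w_j,\tag{3.4}$$
where the sum is over interior faces.

**Lemma 3.3.** *Fix $f_0,\Lambda>0$. Assume that $f_i'\ge f_0$ in all cells and that $\tau\le\Lambda$. If $\epsilon\le c$, then $\|W\|_1\le C$.*

*Proof.* Let $H_0z$ be the $k$th unit vector. Then $z\ge0$. By induction in the downwind order, $v_{ji}w_j$ is at most the probability that the streamline from $k$ crosses $j\to i$. The column sums of $N$ are nonnegative, so $\|\lambda mz\|_1\le1$ and $\|Nw\|_1\le2$.

Since $|\vartheta_i-\vartheta_j|\le C|s_i-s_j|$, equation (3.4) gives $\|GH_0^{-1}\|_1\le C(1+\tau)$. In the same way, (2.2) gives $\|(H-H_0)H_0^{-1}\|_1\le C\epsilon\tau$. A Neumann series finishes the proof. ∎

*Remark 3.1.* For linear relative permeabilities, $\vartheta$ is constant and $H=H_0$. No bound on $\tau$ is then needed, here or in Theorem 4.1.

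### 3.3. The pressure equation

For $d<\gamma<\infty$, define the discrete Sobolev seminorm
$$|s|_{1,\gamma}=\Big(h^d\sum|(s_i-s_j)/h|^\gamma\Big)^{1/\gamma},$$
where the sum is over the faces that enter a cell. Then $\epsilon\le h^{1-d/\gamma}|s|_{1,\gamma}$.

**Lemma 3.4.** *Fix $\gamma$. Then $\|FL^{-1}\|_1\le C|s|_{1,\gamma}$. There is $\alpha=\alpha(d,\gamma)>0$ such that, for every $\mu\in(0,1]$, the matrix $FL^{-1}$ is within $\ell^1$ distance $C(\epsilon+\mu^\alpha|s|_{1,\gamma})$ of a real matrix of rank at most $C\mu^{-d}$.*

*Proof.* *Step 1: gradients within a block.* We use the truncation method for elliptic equations with $L^1$ data [2, 4], scaled separately for each block. Suppose that
$$\|Lq\|_1\le1,\qquad h^2\sum_i\kappa_i|q_i|\le\mu,\tag{3.5}$$
where for now $0<\mu\le\infty$. Fix a block, with coefficient $\kappa$, and put $u=\kappa h^{2-d}q$. Give each cell and each face inside the block the measure $h^d$, and let $\nabla u$ denote the difference quotients on these faces. Then $\|u\|_{L^1}\le\mu$.

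Let $\mathcal T_k$ denote truncation to $[-k,k]$, and let $a\in\mathbb R$. Test $Lq$, on the whole grid, against $\mathcal T_k(u-a)+\mathcal T_k(a)$. This is a nondecreasing function of $q$ that vanishes at $0$ and is bounded by $2k$. Every face therefore contributes a nonnegative term. Keeping the faces inside the block gives $\|\nabla\mathcal T_k(u-a)\|_{L^2}^2\le Ck$. Hence
$$|\{|\nabla u|>y\}|\le Ck/y^2+C\,|\{|u-a|>k\}|.$$

For $a=0$, the last measure is at most $\mu/k$. If $a$ is a median of $u$ on the block, we apply the discrete Sobolev–Poincaré inequality $\|\phi\|_{L^\sigma}\le C\|\nabla\phi\|_{L^2}$ to $\phi=\mathcal T_k(u-a)$, which has median zero. This bounds the last measure by $Ck^{-\sigma/2}$. Here $\sigma=6$ if $d=3$, and $\sigma<\infty$ is arbitrary if $d=2$. Optimizing $k$ in both cases, we obtain
$$|\{|\nabla u|>y\}|\le C\min\big(1,\ \sqrt\mu/y,\ y^{-2\sigma/(\sigma+2)}\big).$$
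The exponent $\gamma'$ conjugate to $\gamma$ satisfies $1<\gamma'<d/(d-1)$, so we can arrange that $\gamma'<2\sigma/(\sigma+2)$. Integration against $y^{\gamma'-1}\,dy$ gives, for some $\alpha>0$,
$$\|\nabla u\|_{L^{\gamma'}}\le C\min(1,\mu^\alpha).\tag{3.6}$$

*Step 2: a bound for $Fq$.* Let $I_{ji}=c_{ji}|q_j-q_i|$. Then $\|Fq\|_1\le C\sum|s_i-s_j|I_{ji}$, and there are three kinds of faces.

- Inside a block, $I_{ji}\le Ch^{d-1}|\nabla u|$, so Hölder's inequality and (3.6) apply.
- The exterior currents sum to $(L\mathbf 1)^T|q|\le(L\mathbf 1)^TL^{-1}|Lq|\le1$. They contribute at most $C\epsilon$.
- The faces between blocks connect the cells into groups of at most $2^d$. For such a face with $I_{ji}>0$, sum $Lq$ over the cells of its group where $q\ge\max(q_i,q_j)$. All currents from this set to the rest of the group have the same sign. Thus $I_{ji}$ is at most the sum, over the group, of $|Lq|$ and of the currents of the first two kinds. The preceding two estimates therefore apply again.

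Together these give, under (3.5),
$$\|Fq\|_1\le C\epsilon+C\min(1,\mu^\alpha)\,|s|_{1,\gamma}.\tag{3.7}$$
Taking $\mu=\infty$ proves the first claim.

*Step 3: the low-rank part.* Let $\mu\le1$. Divide the blocks into boxes of side at most $c_1\mu$, or into single cells if $h>c_1\mu$. This takes at most $C(c_1\mu)^{-d}$ boxes. Let $\Pi$ average over the boxes, and let $Q=\operatorname{diag}(h^2\kappa_i/\mu)$. Then $Q\Pi$ is symmetric positive semidefinite.

For $q=(L+Q\Pi)^{-1}r$, put
$$r'=(L+Q)q=r+Q(q-\Pi q).$$
Since $(L+Q)^{-1}\ge0$ and $L\mathbf 1\ge0$, we have $\|Qq\|_1\le\|r'\|_1$, and hence $\|Lq\|_1\le2\|r'\|_1$. The $L^1$ Poincaré inequality on the boxes and (3.6) give
$$\|Q(q-\Pi q)\|_1=\mu^{-1}\sum_{\rm blocks}\|u-\Pi u\|_{L^1}\le Cc_1\|r'\|_1.$$
For a small fixed $c_1$, it follows that $\|r'\|_1\le2\|r\|_1$. Thus $q/(4\|r\|_1)$ satisfies (3.5), and (3.7) bounds $\|F(L+Q\Pi)^{-1}\|_1$. The rank of $L^{-1}-(L+Q\Pi)^{-1}$ is at most the number of boxes. ∎

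## 4. Convergence for a model problem in reservoir simulation

We first measure residuals in $\ell^1$, that is, by the sum of the absolute volume-balance errors of the cells.

**Theorem 4.1.** *Consider the grids of Section 3. Fix $0\le\delta<\rho<1$, $d<\gamma<\infty$, and $f_0,\Lambda>0$. Assume that*
$$\|I-LB\|_1\le\delta,\qquad\min_if_i'\ge f_0,\qquad|s|_{1,\gamma}\le\Lambda,\qquad\tau\le\Lambda.$$
*There are $h_0,C>0$ such that, for $h\le h_0$, CPR has rate $\rho$ with constant $C$ in the $\ell^1$ norms. These constants are independent of $h$, the time step, the pore volumes, the block coefficients $\kappa$, the pressure field, and the positions of the wells.*

*Proof.* We have $\epsilon\le\Lambda h^{1-d/\gamma}$. Since $H_{jj}\ge\omega_jv_j$, also $\eta\le C\epsilon$. For small $h$, Lemmas 3.1 and 3.2 show that $M$ exists and that
$$\|(M_p-M_0)M_0^{-1}\|_1+\|FM_0^{-1}\|_1+\|\widetilde FM_0^{-1}\|_1\le C\epsilon.$$
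By a Neumann series, $M_p$ is nonsingular and
$$\|I-LM_p^{-1}\|_1\le1+C\epsilon,\qquad\|FM_p^{-1}\|_1+\|\widetilde FM_p^{-1}\|_1\le C\epsilon.$$
Thus $\|E_p\|_1\le\delta+C\epsilon$. Lemma 3.3 gives $\|W\|_1\le C$, and hence $\|X\|_1+\|X'\|_1\le C\epsilon$.

By Lemma 3.4, $K=WFL^{-1}$ is bounded and lies within $C(\epsilon+\mu^\alpha)$ of a matrix of rank at most $C\mu^{-d}$. In particular, $U$ and $V$ are bounded. Choose first $\mu$ and then $h_0$ so that all the errors above are at most $t$. Theorem 2.2 now applies. ∎

*Remark 4.1.* Suppose that one AMG cycle contracts the energy norm by a factor $\delta_0<1$. Then $k$ cycles give $\|I-LB\|_1\le\sqrt{n\operatorname{cond}(L)}\,\delta_0^k$. A number of cycles logarithmic in $n\operatorname{cond}(L)$ therefore always meets the assumption on $B$.

For a single cycle, the natural assumption is $\|I-LB\|_*\le\delta<1$. This says that $B$ is norm-convergent in the sense of [5]. We treat it for bounded contrast, so we take $b=1$ and scale the equations so that $\kappa=1$.

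Let $\underline m=\min_im_i$, and let $\nu>0$ satisfy $p_j-p_i\le\nu\underline m$ on all faces $j\to i$. Up to a constant, $\nu$ bounds the CFL number. We use $\|\cdot\|_*$ for pressure residuals, and for full residuals we use
$$\|r\|^2=\|r_p\|_*^2+\nu^2\|r_s\|_2^2.\tag{4.1}$$
The net inflow into cell $i$ is $\iota_i=\sum_{j\to i}\lambda_jv_{ji}-\lambda_iv_i$. It vanishes at every solution of (2.1). We assume only that
$$f_i'\,\iota_i\le m_i\quad\text{in all cells}.\tag{4.2}$$

**Theorem 4.2.** *Let $b=1$, $\kappa=1$, and $0\le\delta<\rho<1$. Assume (4.2) and $\|I-LB\|_*\le\delta$.*

*(a) There is $c_0>0$ such that, if $\epsilon\nu\le c_0$, then $J$ is nonsingular, $M$ exists, and $\|E^k\|\le C\rho^k$. This needs neither regularity of $s$ nor a positive lower bound on $f'$.*

*(b) Fix $f_0>0$ and an arbitrary $\Lambda\ge1$. Assume that*
$$\min_if_i'\ge f_0,\quad\epsilon\le\Lambda h,\quad\nu\le\Lambda/h,\quad\max_im_i\le\Lambda\underline m,\quad\lambda_{\min}(L)\ge h^2/\Lambda.$$
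*There are $h_0,C>0$ such that, for $h\le h_0$, CPR has rate $\rho$ with constant $C$.*

*Proof.* We begin with estimates common to both parts. Since $\|L\|_2\le C$, we have $\|r\|_2\le C\|r\|_*$ and $\|Lq\|_*\le C\|q\|_2$. Lemma 3.1 and symmetry give $\|M_0^{-1}\|_2\le C$. In case (a) we have $\eta\le C\epsilon\nu$, and in case (b) we have $\eta\le Ch$. So $\eta$ can be made as small as we wish.

By Lemma 3.2, $M$ exists, $M_p$ is nonsingular, and $\|M_p^{-1}-M_0^{-1}\|_2\le C\eta$. Therefore
$$\|I-LM_p^{-1}\|_*\le1+C\eta,\qquad\|E_p\|_*\le\delta+C\eta,\qquad\|FM_p^{-1}\|_2+\|\widetilde FM_p^{-1}\|_2\le C\epsilon.\tag{4.3}$$
We have $(Gz,q)=\sum_{j\to i}v_{ji}\lambda_j'z_j(q_j-q_i)$ and $v_{ji}\le C\nu\underline m\,c_{ji}$. The Cauchy–Schwarz inequality, applied to this sum and to the formula for $F$, gives
$$\|Gz\|_*\le C\nu\underline m\|z\|_2,\qquad\|FL^{-1}r\|_2\le C\epsilon\|r\|_*.\tag{4.4}$$

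(a) We use (2.2) and the relation $\omega_j=\lambda_j\lambda_if_i'+O(\epsilon)$ for $j\to i$. Summing over interior faces,
$$\sum_{i\to k}\psi_{ik}\le\omega_iv_i+C\epsilon\nu\underline m,\qquad\sum_{j\to i}\psi_{ji}\le\omega_iv_i+\lambda_if_i'\iota_i+C\epsilon\nu\underline m.$$
With $2|z_iz_j|\le z_i^2+z_j^2$ and (4.2), this yields
$$(Hz,z)\ge\sum_i\big(\tfrac12\lambda_im_i-C\epsilon\nu\underline m\big)z_i^2.$$
For small $c_0$ we obtain $\|H^{-1}\|_2\le C/\underline m$, and so $\|Wr\|_*\le C\nu\|r\|_2$. By (4.3) and (4.4), $\|K\|_*+\|X\|_*\le C\epsilon\nu$, and $U$ and $V$ are bounded for the norm (4.1). Theorem 2.2 applies with $\ell=0$.

(b) With $y=\omega z/\lambda$ we have $H_0z=(m/f')y+N(\lambda y)$. By (4.2),
$$(H_0z,y)\ge\sum_i\big(m_i/f_i'-\iota_i/2\big)y_i^2\ge c\,\underline m\|y\|_2^2.\tag{4.5}$$
Thus $\|H_0^{-1}\|_2\le C/\underline m$. By (2.2), $\|H-H_0\|_2\le C\epsilon^2\nu\underline m\le Ch\underline m$. For small $h$ it follows that $\|H^{-1}\|_2\le C/\underline m$, and again $\|Wr\|_*\le C\nu\|r\|_2$.

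If $H_0z=r$, then $\|Nw\|_2=\|r-\lambda mz\|_2\le C\|r\|_2$. The sum in (3.4) has norm at most $C\epsilon\nu\|r\|_2\le C\|r\|_2$. Hence $\|GH_0^{-1}\|_2\le C$, and so $\|W\|_2\le C$. Now (4.3) and (4.4) give $\|X\|_2\le Ch$ and
$$\|Kr\|_2+\|Xr\|_2+\|X'r\|_2\le Ch\|r\|_*.\tag{4.6}$$
Since $\|r\|_*\le Ch^{-1}\|r\|_2$, the matrices $K,X,X'$ are bounded in $\|\cdot\|_*$. Consequently $U$ and $V$ are bounded.

For $\mu\in(0,1]$, let $\Pi_\mu$ be the spectral projection of $L$ for the eigenvalues below $h^2/\mu^2$. The Poincaré inequality on boxes of side $c\mu$ and the min–max principle give $\operatorname{rank}\Pi_\mu\le C\mu^{-d}$. By (4.6),
$$\|(I-\Pi_\mu)K\|_*+\|(I-\Pi_\mu)X'\|_*\le C\mu.\tag{4.7}$$
Choose $\mu$ with $C\mu\le t$ and apply Theorem 2.2. ∎

*Remark 4.2.* Let the pressure and saturation be Lipschitz, and let the porosity be bounded above and below. Then $\epsilon=O(h)$, and we may take $\nu$ of order $\Delta t/h$. Part (a) holds for all time steps below a threshold independent of $h$, and part (b) allows any bounded time step. In both cases the CFL number may tend to infinity. The bound on $\lambda_{\min}(L)$ holds when the pressure is prescribed on one side of the domain.

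A large $\Gamma$ means that the Newton system itself is nearly singular. In case (b), this can happen only for exceptional time steps.

**Corollary 4.3.** *Under the assumptions of Theorem 4.2(b), keep the state fixed and multiply the time step by $\theta\in(0,1]$. Let $k(\theta)$ be the number of GMRES steps, in the norm (4.1), that reduces every residual by a factor $\mathrm{tol}<1$. For sufficiently small $h$, the Jacobian is nonsingular for all but finitely many $\theta$, and*
$$\int_0^1k(\theta)\,d\theta\le C\big(1+\log(1/\mathrm{tol})\big).$$

*Proof.* Replacing $m$ by $m/\theta$ preserves the assumptions. By (2.5), it suffices to bound $\int_0^1\log(1+\Gamma)\,d\theta$. We have $\|H^{-1}\|_2\le C\theta/\underline m$, so (4.4) gives $\|K\|_*\le C\theta$. Thus there is a fixed $\theta_0\in(0,1)$ such that $\Gamma\le2$ for $\theta\le\theta_0$.

Now replace $m$ by $\zeta m$, with $\zeta$ in the rectangle $3/4<\operatorname{Re}\zeta<2/\theta_0$, $|\operatorname{Im}\zeta|<1$. The real part of $(H_0z,y)$ is still bounded below as in (4.5). Hence the bounds for $K$ in (4.6) and (4.7) hold uniformly on the rectangle.

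Fix $\mu$ so that $K_0=(I-\Pi_\mu)K$ has norm at most $1/2$ there, and put
$$g(\zeta)=\det\big(I-(I-K_0)^{-1}\Pi_\mu K\big).$$
This function is analytic, and (2.6) gives $|g|\le C$ and $|g|\,\Gamma\le C$ wherever $g\neq0$. Also $1/g=\det(I+(I-K)^{-1}\Pi_\mu K)$, so $|g(1/\theta_0)|\ge c$.

Map the rectangle conformally to a disk centered at the image of $1/\theta_0$. Jensen's formula bounds the number of zeros $\zeta_i$ of $g$ in a fixed smaller disk that contains the image of $[1,1/\theta_0]$ in its interior. Dividing them out and applying Harnack's inequality gives $|g(\zeta)|\ge c\prod_i|\zeta-\zeta_i|$ on this segment. The integral of $\log(C/|g|)$ over the segment is therefore bounded. ∎

## 5. An example of stagnation

Stability of the Jacobian and an exact pressure solve do not by themselves make CPR converge quickly.

**Proposition 5.1.** *There are absolute constants $C,c>0$ with the following property. For every $L_0\ge2$ there are a ring of $3L_0$ cells, a steady solution of (2.1) with $\Gamma\le C$ in $\ell^1$, and a residual $r_0\ne0$ such that CPR-preconditioned GMRES with $B=L^{-1}$ has $\|r_k\|_2\ge c\|r_0\|_2$ for all $k<L_0/2$.*

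*Proof.* Take $\lambda_w=3s$ and $\lambda_o=1-s$. The cells are $a_l,b_l,c_l$, with $l$ taken modulo $L_0$. For small $t>0$, the faces are as follows.

| face | $T$ | $v$ |
|---|---|---|
| oil inlet $\to a_l$ | $t$ | $2+2/t$ |
| $a_l\to b_l$ | $1$ | $1$ |
| water inlet $\to b_l$ | $1$ | $1$ |
| $b_l\to c_l$ | $t$ | $2$ |
| $a_{l+1}\to c_l$ | $1$ | $1+2/t$ |
| $c_l\to$ outlet | $t$ | $3+2/t$ |

The pressures in $a_l,b_l,c_l$ are $1+2/t,\ 2/t,\ 0$, and the exterior pressures are chosen to match the table. The saturations are $0,\ 1/2,\ t/(3t+2)$. Both phases are conserved in every cell, so this is a steady solution.

Take $m=t$ in $b_l$ and $m=t^{-2}$ in $a_l$ and $c_l$. Multiply the saturation columns of $a_l$ and $c_l$ by $t^2$, which does not change $JP$, and let $t\to0$. These columns tend to pure accumulation terms. Let $z_l$ be the saturation increment in $b_l$. In the limit, the total rows of $a_l$ and $c_l$ and the water and oil rows of $b_l$ are
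$$\begin{aligned}
\mathsf A_l&=2q_{a_l}-q_{b_l}-q_{c_{l-1}},&\mathsf C_l&=q_{c_l}-q_{a_{l+1}}-4z_l,\\
\mathsf W_l&=3q_{b_l}+6z_l,&\mathsf O_l&=q_{b_l}-q_{a_l}-2z_l.
\end{aligned}$$
They satisfy
$$y_l:=2(\mathsf A_l+\mathsf C_{l-1})+(\mathsf W_l/3+\mathsf O_l)+2(\mathsf W_{l-1}/3-\mathsf O_{l-1})=q_{a_l}+2q_{a_{l-1}}.$$
Hence $\sum_l|q_{a_l}|\le\sum_l|y_l|$. All other unknowns are recovered locally, so the limit Jacobian has an inverse bounded in $\ell^1$ independently of $L_0$.

Call $\{c_{l-1},a_l,b_l\}$ cluster $l$. In the limit, $L$ is nonsingular and block diagonal over the clusters. In the phase rows, the pivots of $a_l,b_l,c_l$ tend to
$$\begin{pmatrix}0&1\\2&-1\end{pmatrix},\qquad\begin{pmatrix}3&6\\1/2&-2\end{pmatrix},\qquad\begin{pmatrix}0&1\\1/2&-1\end{pmatrix},$$
and $M_p$ tends to the IC(0) matrix of the limit $L$. By Theorem 2.1, the limit of $JP$ is nonsingular. The only coupling between clusters is from $z_l$ to the rows of $c_l$. Thus $J$ and $P$ each map cluster $l$ into clusters $l$ and $l+1$.

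Let $r_0$ be a unit oil residual in $a_0$. For $k<L_0/2$, the $k$th GMRES correction $x$ is supported in clusters $0,\dots,2k-1$, so it vanishes in $a_{L_0-1}$. Regard $y_l$ as a functional of the residual, and put $\Phi=\sum_{l=0}^{L_0-1}(-1/2)^ly_l$. The sum $\Phi(Jx)$ telescopes to a multiple of $q_{a_{L_0-1}}$, which is zero. Therefore $\Phi(r_k)=\Phi(r_0)=2$, while $\|\Phi\|_2\le C$.

This proves the claim in the limit. It also shows that $JPr_0,\dots,(JP)^kr_0$ are linearly independent there, since GMRES would otherwise have terminated. The minimal residuals and $\Gamma$ are therefore continuous at $t=0$, and the claim holds for small $t>0$. ∎

## 6. Concluding remarks

The factorization (2.4) separates CPR into a combined preconditioner for the pressure equation and two coupling factors. Under the assumptions of Section 4, the coupling factors differ from the identity by a small matrix plus a matrix of bounded rank. The coupled iteration then inherits the rate of its pressure solver.

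The regularity of the saturation is assumed and is not derived from the scheme. Strong shocks at large CFL numbers are not covered. The condition $f'\ge f_0$ fails at the end-point saturations for Corey exponents above one, and only Theorem 4.2(a) applies to such states. Other cell orderings, gravity, capillarity, and compressibility remain open. Proposition 5.1 shows that any extension must keep some assumption on the medium or the state.
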